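# A smooth gap function without penalty parameters for equilibrium problems with linearized constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known gap functions which linearize the convex constraints of an equilibrium problem (EP) are nonsmooth and need a penalty parameter beyond an unknown threshold. We show that neither drawback is inherent in the linearization. For smooth data on a bounded polyhedron and under Slater's condition, a continuously differentiable gap function is built from the linearized constraints, with no parameter to tune. Under a concavity type condition, which amounts to monotonicity for variational inequalities, all its stationary points on the polyhedron solve EP and a descent method converges globally. If the derivatives of the data are also Lipschitz continuous, then so is its gradient, and the gap and the infeasibility of the $k$-th iterate are $O(k^{-1/2})$. For variational inequalities which further satisfy strict complementarity and a second order condition, gradient projection on this function converges linearly.

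**Keywords.** Equilibrium problems, gap function, linearized constraints, exact penalization, stationary points.

## 1 Introduction

Our subject is the *equilibrium problem*

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge 0,\qquad \forall\, y\in C, \tag{EP}$$

where $C=\{y\in D: c_i(y)\le 0,\ i=1,\dots,m\}$, the set $D\subset\mathbb R^n$ is a polyhedron and the functions $c_i$ are convex. Variational inequalities correspond to $f(x,y)=\langle F(x),y-x\rangle$.

The regularized gap functions of [10, 14] turn (EP) into a smooth optimization problem, but each evaluation requires a minimization over $C$. Their stationary points are solutions under strict monotonicity type assumptions. Otherwise, the regularization parameters are updated along the iterations [2, 5, 20].

Taji and Fukushima [15] for variational inequalities, and Bigi and Passacantando [3, 4] for (EP), replaced $C$ by the polyhedron obtained by linearizing the constraints at the current point. The method of [3] converges under the concavity type condition

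$$f(x,y)+\langle\nabla_x f(x,y),y-x\rangle\ge 0,\qquad\forall\, x,y\in D, \tag{1}$$

which for variational inequalities means that $F$ is monotone on $D$. However, its gap function is not differentiable, its iterates may be infeasible, and both a penalty and a regularization parameter have to be driven towards zero.

We ask whether this price must be paid. *Is there a single smooth function of $x$, computed from the linearized constraints and free of thresholds, whose stationary points on $D$ are the solutions of (EP) whenever the assumptions of [3] hold?*

The standard smooth reformulations do not settle the question. Differentiable exact penalties [1, 7] rely on a linear independence constraint qualification and still involve a threshold. Merit functions for the Karush-Kuhn-Tucker system [8] take the multipliers as additional, unbounded variables.

The answer is affirmative. Section 2 first identifies the threshold for the penalty function of [3]. It then introduces a continuously differentiable gap function $\theta$, together with a point $y(x)\in D$, such that (1) implies

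$$\langle\nabla\theta(x),y(x)-x\rangle\le-\theta(x),\qquad\forall\,x\in D.$$

Instead of adding a proximal term to $f$, we multiply $f$ by a weight which vanishes with the slacks of the linearized constraints. Combining slacks in this way is borrowed from the method of centres [12] and the inverse barrier [6]. Related ideas appear in the feasible directions of [16] and the analytic centres of [11]. The model for the inequality is the descent property of the nonsmooth, unregularized gap function over $C$ (see [13]).

Section 3 gives a descent method which preserves feasibility once it is attained, and has rate $O(k^{-1/2})$ under assumption (L) below. For monotone variational inequalities, the method with linearized constraints of [19] has this rate for averaged iterates and the weaker Minty gap, while the last iterate of such schemes need not converge [18]. Our bound concerns every iterate and the primal gap. We do not claim that the rate is optimal: methods which are not based on descent reach $O(1/k)$ for the Minty gap (see [17]). Section 4 deals with linear convergence. The paper contains no numerical tests.

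The following assumptions, all of which are made in [3], are in force throughout.

- *$D$ is a bounded polyhedron and the functions $c_i:\mathbb R^n\to\mathbb R$ are convex and twice continuously differentiable.*
- *There exist $\hat y\in D$ and $\sigma>0$ such that $c_i(\hat y)\le-\sigma$ for all $i$.*
- *$f$ is continuously differentiable, and for every $x\in D$ the function $f(x,\cdot)$ is convex and $f(x,x)=0$.*

Under them (EP) has a solution [9]. Some statements explicitly require also:

**(L)** *$\nabla_xf$ is Lipschitz continuous on $D\times D$ and each $\nabla^2c_i$ is Lipschitz continuous on $D$.*

We set $F(x)=\nabla_yf(x,x)$, $c=(c_1,\dots,c_m)$ and $c^+=\max\{c,0\}$, and we fix a bound $B>0$ for $|f|$ on $D\times D$. Unless a subscript is shown, the norm is Euclidean. Differentiability of functions defined on $D$ is meant relative to $D$. The letter $K$ denotes positive constants which depend only on the data and may change from line to line.

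## 2 Gap functions

By a *gap function* we mean a function which is non-negative on $D$ and vanishes exactly at the solutions of (EP). Set

$$g_i(x,y)=c_i(x)+\langle\nabla c_i(x),y-x\rangle,\qquad P(x)=\{y\in D: g(x,y)\le0\}.$$

Convexity gives $g(x,y)\le c(y)$, hence $C\subseteq P(x)$. Notice also that $\nabla_xg_i(x,y)=\nabla^2c_i(x)(y-x)$. The functions studied in [3] are

$$\varphi_\alpha(x)=\max_{y\in P(x)}\{-f(x,y)-\alpha h(x,y)\},\qquad \psi_{\alpha,\varepsilon,p}(x)=\varphi_\alpha(x)+\frac1\varepsilon\|c^+(x)\|_p,$$

where $h\ge0$ is a regularizing bifunction such as $\|y-x\|^2/2$.

A vector $\lambda\in\mathbb R^m_+$ is a *multiplier* at $x^*\in C$ if

$$\langle F(x^*),y-x^*\rangle+\langle\lambda,g(x^*,y)\rangle\ge0,\qquad\forall\,y\in D. \tag{2}$$

The choice $y=x^*$ gives $\langle\lambda,c(x^*)\rangle=0$, so (2) is the Karush-Kuhn-Tucker condition for minimizing $f(x^*,\cdot)$ over $C$. By Slater's condition, $x^*\in C$ solves (EP) if and only if it has a multiplier. In that case (2) and the convexity of $f(x^*,\cdot)$ give $\varphi_0(x^*)\le0$. Conversely, $x^*\in C$ and $\varphi_0(x^*)\le0$ imply that $x^*$ is a solution, since $C\subseteq P(x^*)$. Thus, the residual

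$$\rho(x)=\big(\varphi(x)^2+\|c^+(x)\|^2\big)^{1/2},\qquad\text{where }\varphi=\max\{\varphi_0,0\},$$

is a gap function. It bounds both the infeasibility and the primal gap $\max_{y\in C}\{-f(x,y)\}$.

The threshold whose existence is shown in [3, Lemma 3.1] can be located as follows.

**Theorem 2.1.** *Let $\|\cdot\|_q$ be the dual norm of $\|\cdot\|_p$, and let $\ell$ be the infimum of $\|\lambda\|_q$ over all the multipliers at all the solutions of (EP).*

*a) If $1/\varepsilon<\ell$, then $\psi_{\alpha,\varepsilon,p}$ is not a gap function, whatever $\alpha\ge0$.*

*b) If $1/\varepsilon>\ell$ and (1) holds, then $\psi_{0,\varepsilon,p}$ lies between two positive multiples of $\rho$ on $D$. In particular, it is a gap function.*

**Proof.** a) By [9] there exists $\bar x\in D$ which minimizes $f(\bar x,\cdot)+\|c^+(\cdot)\|_p/\varepsilon$ over $D$. The penalty term is the maximum of $\langle\lambda,c(\cdot)\rangle$ over $\lambda\ge0$ with $\|\lambda\|_q\le1/\varepsilon$. Hence, the optimality conditions provide one such $\lambda$ satisfying

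$$\langle F(\bar x),y-\bar x\rangle+\langle\lambda,g(\bar x,y)\rangle\ge\langle\lambda,c(\bar x)\rangle=\|c^+(\bar x)\|_p/\varepsilon,\qquad\forall\,y\in D.$$

If $\bar x\in C$, then $\lambda$ is a multiplier with $\|\lambda\|_q<\ell$, which is impossible. Thus, $\bar x$ is not a solution. Nevertheless, $f(\bar x,y)\ge\|c^+(\bar x)\|_p/\varepsilon$ for all $y\in P(\bar x)$, so $\psi_{\alpha,\varepsilon,p}(\bar x)\le0$.

b) Take a solution $x^*$ with a multiplier such that $\|\lambda\|_q<1/\varepsilon$, and let $x\in D$. By (1) the function $t\mapsto f(x^*+t(x-x^*),x^*)/t$ has a non-positive derivative on $(0,1]$. Since $f$ vanishes on the diagonal, its limit at zero is $-\langle F(x^*),x-x^*\rangle$. Therefore,

$$\varphi_0(x)\ge-f(x,x^*)\ge\langle F(x^*),x-x^*\rangle\ge-\langle\lambda,c(x)\rangle\ge-\|\lambda\|_q\|c^+(x)\|_p.$$

It follows that

$$\max\{\varphi,\ (1/\varepsilon-\|\lambda\|_q)\|c^+\|_p\}\le\psi_{0,\varepsilon,p}\le\varphi+\|c^+\|_p/\varepsilon.\qquad\square$$

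Since $\ell$ scales with $f$, no value of $\varepsilon$ suits all problems. Moreover, a fixed $\alpha>0$ may produce stationary points which are not solutions [3, Example 2.1], and it does not guarantee differentiability.

**Example 2.1.** Take $D=[-5/4,5/4]$, $c_1(x)=x^2-1$, $f(x,y)=x-y$, $h(x,y)=(y-x)^2/2$ and $0\le\alpha<4/3$. Near $x=1/2$ we have $\varphi_\alpha(x)=d(x)-\alpha d(x)^2/2$, where $d(x)=\min\{5/4,(1+x^2)/(2x)\}-x$. Hence, $\varphi_\alpha$ has a kink at the strictly feasible point $1/2$.

We now define the new function. Pick any $y^0\in D$ and any $R>0$ not smaller than the diameter of $D$, and set

$$w(y)=1-\frac{\|y-y^0\|^2}{2R^2}.$$

On $D$ we have $1/2\le w\le1$ and $\nabla^2\log w\preceq-R^{-2}I$. Collect the slacks in the vector

$$s(x,y)=\big(-f(x,y),-g_1(x,y),\dots,-g_m(x,y)\big),$$

whose components are numbered from $0$ to $m$. For $s\in\mathbb R^{m+1}$ let

$$M(s)=s_0\Big(\sum_{i=0}^m\frac1{s_i}\Big)^{-1}\quad\text{if all } s_i>0,\qquad M(s)=0\quad\text{otherwise}.$$

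Since $0<M(s)\le s_0\min_is_i$ on the positive orthant, $M$ is continuous on $\mathbb R^{m+1}$. Define

$$\gamma(x)=\max_{y\in D}\ w(y)\,M(s(x,y)),\qquad\theta(x)=\gamma(x)+\|c^+(x)\|^2. \tag{3}$$

Neither $\hat y$, $\sigma$ nor $B$ appears in (3), and the constraints enter only through $c_i(x)$ and $\nabla c_i(x)$.

**Lemma 2.1.** *Let $N=\log M$ on the positive orthant and $u=\nabla N(s)$. Then,*

*a) $u_0\ge1/s_0$, $\ 0<u_i\le1/s_i$ for $i\ge1$, and $\langle u,s\rangle=2$;*

*b) $0\preceq-\nabla^2N(s)\preceq3(\min_is_i)^{-2}I$.*

**Proof.** The numbers $\pi_i=s_i^{-1}/\sum_js_j^{-1}$ are positive and sum to one. Differentiation gives $u_0=(1+\pi_0)/s_0$ and $u_i=\pi_i/s_i$ for $i\ge1$, which proves a). Furthermore,

$$-\langle v,\nabla^2N(s)v\rangle=\Big(\frac{v_0}{s_0}\Big)^2+2\sum_{i=0}^m\pi_i\Big(\frac{v_i}{s_i}\Big)^2-\Big(\sum_{i=0}^m\pi_i\frac{v_i}{s_i}\Big)^2.$$

The upper bound in b) is immediate, and the lower one follows from Jensen's inequality. $\square$

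The next result shows that $\gamma$ is comparable with $\varphi^2$, and that no slack of the maximizer is much smaller than the gap.

**Lemma 2.2.** *Let $\eta=(8+16mB/\sigma)^{-1}$ and $x\in D$. Then,*

*a) $\eta\,\varphi(x)^2\le\gamma(x)\le\varphi(x)^2$;*

*b) if $\gamma(x)>0$, the maximum in (3) is attained at a unique point $y(x)$, and $s=s(x,y(x))$ satisfies*

$$s_0\le\varphi(x),\qquad s_i\ge\eta\,\varphi(x),\quad i=0,\dots,m; \tag{4}$$

*c) in the same case, $u(x)=\nabla N(s)$ satisfies $\|u(x)\|\le2/(\eta\varphi(x))$ and*

$$\langle u(x),s-s(x,z)\rangle+\log\frac{w(y(x))}{w(z)}\ge\frac{\|z-y(x)\|^2}{2R^2},\qquad\forall\,z\in D. \tag{5}$$

**Proof.** Write $\varphi=\varphi(x)$.

a) If $M(s(x,y))>0$, then $y\in P(x)$ and $M(s(x,y))\le s_0(x,y)^2\le\varphi^2$. This gives the upper bound.

For the lower bound, suppose $\varphi>0$ and take $\bar y\in P(x)$ with $f(x,\bar y)=-\varphi$. Set $t=\varphi/(4B)\le1/4$ and $y=(1-t)\bar y+t\hat y$. Since the slacks are concave in $y$,

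$$s_0(x,y)\ge(1-t)\varphi-tB\ge\varphi/2,\qquad s_i(x,y)\ge t\sigma,\quad i\ge1.$$

As $M$ is increasing in each variable on the positive orthant, we obtain

$$\gamma(x)\ge\frac12\cdot\frac\varphi2\Big(\frac2\varphi+\frac{4mB}{\sigma\varphi}\Big)^{-1}=\eta\varphi^2.$$

b) By Lemma 2.1 the function $N(s(x,\cdot))+\log w$ is strictly concave on the convex set $\{y\in D:s(x,y)>0\}$. Hence, the maximizer is unique. It belongs to $P(x)$, so $s_0\le\varphi$, and therefore $\eta\varphi^2\le\gamma(x)\le\varphi\min_is_i$.

c) The bound on $u(x)$ follows from (4), $u(x)>0$ and $\langle u(x),s\rangle=2$. The function $\langle u(x),s(x,\cdot)\rangle+\log w$ has the same gradient at $y(x)$ as $N(s(x,\cdot))+\log w$, and it is strongly concave on $D$ with modulus $R^{-2}$. Thus, $y(x)$ maximizes it over $D$ and (5) holds. $\square$

When $\gamma(x)=0$, we let $y(x)$ be any point of $P(x)$. Otherwise, computing $y(x)$ means maximizing an extended-valued concave function over the polyhedron $P(x)$. For variational inequalities this subproblem resembles the computation of an analytic centre, whereas the one in [15] is a quadratic program.

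**Theorem 2.2.**

*a) $\eta\rho^2\le\theta\le\rho^2$ on $D$. In particular, $\theta$ is a gap function.*

*b) $\gamma$ and $\theta$ are continuously differentiable on $D$, and $\|\nabla\gamma\|\le K\sqrt\gamma$. If $\gamma(x)>0$, then*

$$\nabla\gamma(x)=-\gamma(x)\Big[u_0(x)\nabla_xf(x,y(x))+\sum_{i=1}^mu_i(x)\nabla^2c_i(x)\,(y(x)-x)\Big]. \tag{6}$$

*c) If (L) holds, then $\nabla\theta$ is Lipschitz continuous on $D$.*

**Proof.** Statement a) follows from Lemma 2.2 a). Since $\|c^+\|^2$ has a Lipschitz continuous gradient on $D$, only $\gamma$ has to be considered in b) and c). Let $J(x,y)$ be the Jacobian of $s(\cdot,y)$ at $x$, so that (6) reads $\nabla\gamma=\gamma J^Tu$.

b) The function $W(x,y)=w(y)M(s(x,y))$ is continuous and $D$ is compact. Hence, $\gamma$ is continuous, and by uniqueness $y(\cdot)$ is continuous where $\gamma>0$. If $\gamma(x)>0$, then $W$ is continuously differentiable near $(x,y(x))$, and for $x'\in D$ close to $x$ we have

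$$W(x',y(x))-W(x,y(x))\le\gamma(x')-\gamma(x)\le W(x',y(x'))-W(x,y(x')).$$

The mean value theorem gives (6) and the continuity of $\nabla\gamma$ on $\{\gamma>0\}$.

By Lemma 2.2 a) and c) there exists $K_0>0$ such that $\|\nabla\gamma\|\le2K_0\sqrt\gamma$ on this set. Thus, the continuous function $\sqrt\gamma$ has a gradient of norm at most $K_0$ wherever it is positive. Integrating along segments shows that it is $K_0$-Lipschitz on $D$. If $\gamma(x)=0$, then $0\le\gamma(x')\le K_0^2\|x'-x\|^2$, so $\gamma$ is differentiable at $x$ with $\nabla\gamma(x)=0$. The bound $\|\nabla\gamma\|\le2K_0\sqrt\gamma$ gives the continuity of $\nabla\gamma$ at $x$.

c) Take $x,x'\in D$ with $\gamma(x')\le\gamma(x)$, and set $\delta=\|x-x'\|$ and $\kappa=\sqrt{\gamma(x)}$. If $\kappa\le2K_0\delta$, then

$$\|\nabla\gamma(x)-\nabla\gamma(x')\|\le4K_0\kappa\le8K_0^2\delta.$$

Suppose $\kappa>2K_0\delta$, so that $\sqrt{\gamma(x')}>\kappa/2$. Let $y,s,u$ and $y',s',u'$ be the vectors of Lemma 2.2 at $x$ and $x'$. All the components of $s$ and $s'$ are at least $\eta\kappa/2$, and $\|u\|,\|u'\|\le K/\kappa$.

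By Lemma 2.1 b), $u-u'=-A(s-s')$ for a symmetric matrix $A$ with $0\preceq A\preceq K\kappa^{-2}I$. Therefore,

$$\langle u-u',s-s'\rangle\le-\kappa^2\|u-u'\|^2/K. \tag{7}$$

Set $e=s(x',y)-s(x,y)$ and $e'=s(x',y')-s(x,y')$. By (L), $J$ is bounded and Lipschitz continuous on $D\times D$. Hence, $\|e\|\le K\delta$ and $\|e'-e\|\le K\delta\|y-y'\|$. Adding (5) at $x$ with $z=y'$ to (5) at $x'$ with $z=y$, we get

$$\frac{\|y-y'\|^2}{R^2}\le\langle u-u',s-s'\rangle+\langle u-u',e\rangle+\langle u,e'-e\rangle.$$

Set $a=\|y-y'\|$ and $b=\kappa\|u-u'\|$. Together with (7), the last inequality gives $a^2+b^2\le K(a+b)\delta/\kappa$, and hence $a+b\le K\delta/\kappa$.

Finally, $|\gamma(x)-\gamma(x')|\le2K_0\kappa\delta$ and $\kappa\le B$, so

$$\begin{aligned}\|\nabla\gamma(x)-\nabla\gamma(x')\|&\le K|\gamma(x)-\gamma(x')|\,\|u\|+K\kappa^2\big[(\delta+a)\|u\|+\|u-u'\|\big]\\&\le K\delta+K\kappa(\delta+a+b)\le K\delta.\qquad\square\end{aligned}$$

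No linear independence of the constraints has been used. Neither the regularity in c) nor the exponent in a) can be improved by a different construction.

**Example 2.2.** Take $D=[-1,2]$, $c_1(x)=x^2-x$ and $f(x,y)=x(y-x)$, so that $x^*=0$. Near zero, $P(x)=[-x^2/(1-2x),2]$. Hence, $\rho(x)=O(x^2)$ for $x>0$, while $\rho(x)\ge|x|$ for $x<0$. No function lying between two positive multiples of $\rho^2$ is twice differentiable at zero. If $0<\nu<2$, no function lying between two positive multiples of $\rho^\nu$ has a Lipschitz continuous derivative near zero.

Unlike a proximal term, the weight $w$ does not depend on $x$, so no derivative of it appears in (6). This leads to the answer to our question.

**Theorem 2.3.** *Suppose that (1) holds. Then,*

*a) every $x\in D$ satisfies*

$$\langle\nabla\theta(x),y(x)-x\rangle\le-\theta(x); \tag{8}$$

*b) $x^*\in D$ solves (EP) if and only if $\langle\nabla\theta(x^*),y-x^*\rangle\ge0$ for all $y\in D$.*

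**Proof.** a) Every $y\in P(x)$ satisfies

$$\langle\nabla\|c^+\|^2(x),y-x\rangle=2\sum_{i=1}^mc_i^+(x)\,[g_i(x,y)-c_i(x)]\le-2\|c^+(x)\|^2. \tag{9}$$

Set $d=y(x)-x$. It remains to prove $\langle\nabla\gamma(x),d\rangle\le-\gamma(x)$. If $\gamma(x)=0$, both sides vanish. Otherwise, (1) gives $\langle\nabla_xf(x,y(x)),d\rangle\ge s_0$, while convexity gives $\langle d,\nabla^2c_i(x)d\rangle\ge0$. By (6) and Lemma 2.1 a),

$$\langle\nabla\gamma(x),d\rangle\le-\gamma(x)\,u_0(x)\,s_0\le-\gamma(x).$$

b) Solutions minimize $\theta$ over $D$ and are therefore stationary. Conversely, (8) forces $\theta(x^*)=0$ at a stationary point. $\square$

The constraint $x\in D$ can be removed as well, provided that $f(x,\cdot)$ is convex and the inequality in (1) holds for all $x\in\mathbb R^n$ and $y\in D$. Indeed, the proofs of Lemma 2.2, Theorem 2.2 b) and (8) then apply with $x$ ranging over any ball, with constants depending on the ball. Moreover, $\langle\nabla\mathrm{dist}^2(x,D),y-x\rangle\le-2\,\mathrm{dist}^2(x,D)$ for $y\in D$. Hence, $\theta+\mathrm{dist}^2(\cdot,D)$ is coercive and continuously differentiable on $\mathbb R^n$, and its gradient vanishes exactly at the solutions of (EP).

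## 3 Solution method

Inequality (8) supplies both a search direction and the decrease to be expected along it. The resulting method needs no null steps, multiplier estimates or Lipschitz constants, and it never evaluates $\nabla_xf$ or $\nabla^2c_i$.

**Algorithm**

(0) Choose $x^0\in D$ and set $k=0$.

(1) Compute $\theta(x^k)$ and $d^k=y(x^k)-x^k$. If $\theta(x^k)=0$, then *STOP*.

(2) Let $t_k$ be the largest $t\in\{1,1/2,1/4,\dots\}$ such that

  a) $\theta(x^k+td^k)\le(1-t/2)\,\theta(x^k)$,

  b) $x^k+td^k\in C$ if $x^k\in C$.

(3) Set $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

**Theorem 3.1.** *Suppose either that (1) holds, or that $x^0\in C$ and the inequality in (1) holds for all $x\in C$ and $y\in D$. Then, the line search is always finite and the algorithm can stop only at a solution. If it does not stop, then*

*a) $\theta(x^k)\downarrow0$ and every cluster point of $\{x^k\}$ solves (EP);*

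*b) if (L) holds, then for all $k\ge1$*

$$\max_{y\in C}\{-f(x^k,y)\}\le\frac K{\sqrt k},\qquad\|c^+(x^k)\|\le\frac K{\sqrt k}.$$

**Proof.** The proof of (8) uses (1) only at the pair $(x,y(x))$, and the iterates stay in $C$ if $x^0\in C$. Hence, (8) holds at every iterate under either assumption. By Theorem 2.2 a) the algorithm can stop only at a solution.

Let $x=x^k$ and $d=d^k$, with $\theta(x)>0$. Let $\omega$ be the modulus of continuity of $\nabla\theta$ on the compact set $D$. Since $\|d\|\le R$, for $t\in(0,1]$ we have

$$\theta(x+td)\le(1-t)\theta(x)+tR\,\omega(tR).$$

Let $Q>0$ bound the norms of the matrices $\nabla^2c_i$ on $D$. If $x\in C$, then $\gamma(x)=\theta(x)>0$, and (4) gives

$$c_i(x+td)\le(1-t)c_i(x)+t\,g_i(x,y(x))+\frac{QR^2t^2}2\le-t\eta\sqrt{\theta(x)}+\frac{QR^2t^2}2.$$

Therefore, both tests at Step 2 are passed whenever

$$2R\,\omega(tR)\le\theta(x)\qquad\text{and}\qquad QR^2t\le2\eta\sqrt{\theta(x)}. \tag{10}$$

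In particular, the line search is finite.

a) If the decreasing sequence $\theta(x^k)$ had a positive limit, (10) would keep $t_k$ away from zero. The first test would then force $\theta(x^k)\to0$, a contradiction. Cluster points are zeros of $\theta$ by continuity.

b) By Theorem 2.2 c), $\omega(t)\le Kt$. Since $\theta$ is bounded on $D$, (10) provides $\tau>0$ such that $t_k\ge2\tau\,\theta(x^k)$ for all $k$. Hence, $\theta(x^{k+1})\le\theta(x^k)-\tau\theta(x^k)^2$, which implies $1/\theta(x^{k+1})\ge1/\theta(x^k)+\tau$. Consequently, $\rho(x^k)^2\le\theta(x^k)/\eta\le1/(\eta\tau k)$. $\square$

For variational inequalities, the inequality in (1) reads $\langle y-x,\nabla F(x)(y-x)\rangle\ge0$, where $\nabla F$ is the Jacobian. By Slater's condition $C$ and $D$ have the same affine hull. Thus, with a feasible starting point the theorem requires $F$ to be monotone only on $C$, while [3] requires monotonicity on $D$ and [19] on a set larger than $C$.

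## 4 Linear convergence

In view of Theorems 2.2 and 2.3, standard methods for smooth optimization over a polyhedron can be applied to $\theta$. Since $\theta$ behaves like the square of a gap, one could fear that they slow down near a solution. We show that gradient projection does not, for nondegenerate variational inequalities.

In this section $f(x,y)=\langle F(x),y-x\rangle$ and $H(x,\lambda)=\nabla F(x)+\sum_i\lambda_i\nabla^2c_i(x)$. The critical cone at a solution $x^*$ is

$$E=\{v\in \mathrm{cone}\,(D-x^*):\ \langle F(x^*),v\rangle\le0,\ \ \langle\nabla c_i(x^*),v\rangle\le0\ \text{ if } c_i(x^*)=0\}.$$

We consider the following condition.

**(N)** *$E$ is a linear subspace, and $\langle v,H(x^*,\lambda)v\rangle>0$ for all $v\in E\setminus\{0\}$ and all the multipliers $\lambda$ at $x^*$.*

The first requirement holds if strict complementarity is satisfied by some Karush-Kuhn-Tucker multiplier vector for all the constraints, including those of $D$. The multipliers need not be unique.

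**Lemma 4.1.** *If (N) holds, then $\|x-x^*\|\le K\rho(x)$ for all $x\in D$ close enough to $x^*$.*

**Proof.** Otherwise, there exist $x_k\in D$ with $0<\delta_k=\|x_k-x^*\|\to0$ and $\rho(x_k)=o(\delta_k)$. We may suppose $(x_k-x^*)/\delta_k\to v$. Since $x^*\in P(x_k)$, we have $\langle F(x_k),x_k-x^*\rangle\le\rho(x_k)$. If $c_i(x^*)=0$, we also have $\langle\nabla c_i(x^*),x_k-x^*\rangle\le c_i(x_k)\le\rho(x_k)$. Hence, $v\in E$.

By linear programming duality there exist $\lambda_k\ge0$ such that

$$-f(x_k,z)-\langle\lambda_k,g(x_k,z)\rangle\le\varphi_0(x_k)\le\rho(x_k),\qquad\forall\,z\in D. \tag{11}$$

The choice $z=\hat y$ shows that $\{\lambda_k\}$ is bounded. Along a subsequence it converges to some $\lambda$, which is a multiplier at $x^*$ by (11).

Since $E$ is a subspace, there exists $t>0$ such that $z=x^*-tv$ satisfies $z\in D$, $f(x^*,z)=0$ and $g(x^*,z)\le0$. Expanding the left-hand side of (11) in the first variable at $x^*$, we obtain

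$$\rho(x_k)\ge t\,\delta_k\langle v,H(x^*,\lambda)v\rangle+o(\delta_k).$$

By (N) this contradicts $\rho(x_k)=o(\delta_k)$. $\square$

**Theorem 4.1.** *Suppose that $F$ is monotone on $D$, that (L) holds and that (N) holds at a solution $x^*$. Let $L>0$ be a Lipschitz constant of $\nabla\theta$ on $D$, and let $\Pi_D$ be the projection onto $D$. Then, there exists $\beta\in(0,1)$ such that for any $x^0\in D$ the iterates*

$$x^{k+1}=\Pi_D\big(x^k-\nabla\theta(x^k)/L\big)$$

*satisfy $\theta(x^{k+1})\le\beta\,\theta(x^k)$ for all $k$, and they converge R-linearly to $x^*$.*

**Proof.** The solution set is convex by monotonicity, and $x^*$ is isolated in it by Lemma 4.1. Hence, $x^*$ is the only solution. The descent lemma gives $\theta(x^{k+1})\le\theta(x^k)-\Delta(x^k)$, where

$$\Delta(x)=\max_{z\in D}\Big\{-\langle\nabla\theta(x),z-x\rangle-\frac L2\|z-x\|^2\Big\}.$$

It is enough to show that $\Delta/\theta$ is bounded away from zero on $D\setminus\{x^*\}$. The R-linear convergence then follows from Lemma 4.1 and Theorem 2.2 a).

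By contradiction, suppose $\Delta(x_k)/\theta(x_k)\to0$ for some $x_k\in D\setminus\{x^*\}$. Set $\rho_k=\rho(x_k)$, $y_k=y(x_k)$ and $d_k=y_k-x_k$. We shall find $\tau>0$ and, along a subsequence, vectors $v_k$ such that

$$x_k+v_k\in D,\qquad\|v_k\|=O(\rho_k),\qquad\langle\nabla\theta(x_k),v_k\rangle\le-\tau\rho_k^2. \tag{12}$$

The choice $z=x_k+tv_k$ with a small fixed $t>0$ then bounds $\Delta(x_k)/\rho_k^2$ away from zero. This is a contradiction, since $\theta\le\rho^2$.

If $\rho_k\not\to0$, then $v_k=d_k$ satisfies (12) along a subsequence by (8). Thus, we may assume $\rho_k\to0$. Then $x_k\to x^*$, and Lemma 4.1 gives $\|x_k-x^*\|=O(\rho_k)$.

*Case 1: $\gamma(x_k)=o(\rho_k^2)$.* Take $v_k=x^*-x_k$. We have $\|\nabla\gamma(x_k)\|=o(\rho_k)$ by Theorem 2.2 b), and $\|c^+(x_k)\|/\rho_k\to1$ by Lemma 2.2 a). Hence, (9) with $y=x^*$ gives (12).

If Case 1 does not occur, we pass to a subsequence on which $\gamma(x_k)/\rho_k^2$ is bounded away from zero. Set

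$$\zeta_k=\gamma(x_k)\,u_0(x_k),\qquad\lambda_k=\big(u_i(x_k)/u_0(x_k)\big)_{i=1,\dots,m}.$$

By Lemmas 2.1 and 2.2, both $\zeta_k/\rho_k$ and $-f(x_k,y_k)/\rho_k$ are bounded below by a positive constant, and the components of $\lambda_k$ are at most $1/\eta$. We may suppose $\lambda_k\to\lambda$ and $d_k\to\bar d$. Since $s(x_k,y_k)>0$, we have $\bar d\in E$.

By (5) and Lemma 2.1 a), $\langle u(x_k),s(x_k,z)\rangle\le2+\log2$ for all $z\in D$. Dividing by $u_0(x_k)\ge1/\rho_k$ and taking the limit shows that $\lambda$ is a multiplier at $x^*$. Finally, (6) becomes

$$\langle\nabla\gamma(x_k),v\rangle=-\zeta_k\big[\langle d_k,H(x_k,\lambda_k)v\rangle-\langle F(x_k),v\rangle\big]. \tag{13}$$

*Case 2: $\bar d\ne0$.* For $v=d_k$ the bracket in (13) is at least $\langle d_k,H(x_k,\lambda_k)d_k\rangle$, which has a positive limit by (N). Together with (9), this gives (12) for $v_k=\rho_kd_k$.

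*Case 3: $\bar d=0$.* Take $v_k=x^*-x_k$. Since $y_k\to x^*$, the gradients $\nabla_xg_i(\cdot,y_k)$ tend to zero uniformly on the segment between $x^*$ and $x_k$. Hence,

$$g_i(x^*,y_k)=g_i(x_k,y_k)+o(\rho_k)\le o(\rho_k),$$

and (2) gives $\langle F(x^*),y_k-x^*\rangle\ge-o(\rho_k)$. Since $\langle F(x_k)-F(x^*),y_k-x^*\rangle=o(\rho_k)$, we obtain

$$-\langle F(x_k),v_k\rangle=-f(x_k,y_k)+\langle F(x_k),y_k-x^*\rangle\ge-f(x_k,y_k)-o(\rho_k).$$

The other term in the bracket of (13) is $o(\rho_k)$, because $d_k\to0$. Thus, the bracket eventually exceeds a positive multiple of $\rho_k$, and (9) gives (12) again. $\square$

The theorem applies to [3, Example 2.1], where $F\equiv(-1,-1)$, $D=[-1,1]^2$ and $c_1(x)=\|x\|^2-1$. There, $E$ is the tangent direction to the circle at the solution and $H(x^*,\lambda)=\sqrt2\,I$. For a whole range of values of $\alpha$ the function $\varphi_\alpha$ is constant on an open set of points which are not solutions, whereas gradient projection on $\theta$ converges linearly from every point of $D$.

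## References

[1] de André, T.A., Silva, P.J.S.: Exact penalties for variational inequalities with applications to nonlinear complementarity problems. Comput. Optim. Appl. **47**, 401–429 (2010)

[2] Bigi, G., Castellani, M., Pappalardo, M.: A new solution method for equilibrium problems. Optim. Methods Softw. **24**, 895–911 (2009)

[3] Bigi, G., Passacantando, M.: Gap functions and penalization for solving equilibrium problems with nonlinear constraints. Comput. Optim. Appl. **53**, 323–346 (2012)

[4] Bigi, G., Passacantando, M.: Descent and penalization techniques for equilibrium problems with nonlinear constraints. J. Optim. Theory Appl. **164**, 804–818 (2015)

[5] Bigi, G., Passacantando, M.: D-gap functions and descent techniques for solving equilibrium problems. J. Glob. Optim. **62**, 183–203 (2015)

[6] Carroll, C.W.: The created response surface technique for optimizing nonlinear, restrained systems. Oper. Res. **9**, 169–184 (1961)

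[7] Di Pillo, G., Grippo, L.: Exact penalty functions in constrained optimization. SIAM J. Control Optim. **27**, 1333–1360 (1989)

[8] Facchinei, F., Fischer, A., Kanzow, C., Peng, J.-M.: A simply constrained optimization reformulation of KKT systems arising from variational inequalities. Appl. Math. Optim. **40**, 19–37 (1999)

[9] Fan, K.: A minimax inequality and applications. In Inequalities, III, pp. 103–113. Academic Press, New York (1972)

[10] Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)

[11] Goffin, J.-L., Marcotte, P., Zhu, D.: An analytic center cutting plane method for pseudomonotone variational inequalities. Oper. Res. Lett. **20**, 1–6 (1997)

[12] Huard, P.: Resolution of mathematical programming with nonlinear constraints by the method of centres. In Nonlinear Programming, pp. 207–219. North-Holland, Amsterdam (1967)

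[13] Marcotte, P.: A new algorithm for solving variational inequalities with application to the traffic assignment problem. Math. Program. **33**, 339–351 (1985)

[14] Mastroeni, G.: Gap functions for equilibrium problems. J. Glob. Optim. **27**, 411–426 (2003)

[15] Taji, K., Fukushima, M.: A new merit function and a successive quadratic programming algorithm for variational inequality problems. SIAM J. Optim. **6**, 704–713 (1996)

[16] Topkis, D.M., Veinott, A.F.: On the convergence of some feasible direction algorithms for nonlinear programming. SIAM J. Control **5**, 268–279 (1967)

[17] Wu, Y., Luo, Q., Ouyang, Y.: Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229 (2026)

[18] Yao, Y., Jolaoso, L.O., Shehu, Y., Yao, J.-C.: Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981 (2026)

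[19] Zhang, L., He, N., Muehlebach, M.: Primal methods for variational inequality problems with functional constraints. arXiv:2403.12859 (2024)

[20] Zhu, D.L., Marcotte, P.: Modified descent methods for solving the monotone variational inequality problem. Oper. Res. Lett. **14**, 111–120 (1993)
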